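\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Iterative Judgment Aggregation on Trees and Cycles:\\
A Corrected Consensus Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the iterative judgment aggregation algorithm of Slavkovik and Jamroga,
agents walk on a graph of judgments, each reducing her total distance to the
others. Their main theorem asserts that an odd number $n>3$ of agents reach
consensus with probability 1, on the Hamming graph or the Model graph, if the
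initial profile is 1-connected and its convex hull is a tree or a cycle. We
show that this statement is false: the Condorcet paradox with five voters
refutes it. We then give a short proof of a corrected statement. The theorem
fails exactly for cycles in the Model graph that have length at least 6, or
have length 5 when $n\notin\{5,9\}$. For trees, for 4-cycles and for all the
Hamming cases, it follows from the fact that a majority vote never changes
during the run. For the remaining triangles and pentagons we use a potential
function, assuming independent random choices with probabilities bounded away
from zero.
\end{abstract}

\section{Introduction}

Judgment aggregation asks how a group should answer several logically
connected yes/no questions. The group may collect its members' answers once
and apply a rule, or it may let the members revise their answers until they
agree. Slavkovik and Jamroga~\cite{SJ} proposed a decentralised procedure of
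the second kind. The possible judgments form a graph, and in every round each
agent steps to a neighbouring judgment if this lowers the sum of her distances
to the other agents.

Their main result, Theorem~13 of~\cite{SJ}, concerns two such graphs, the
Hamming graph and the Model graph. It states that an odd number $n>3$ of agents
reach consensus with probability~1 from every 1-connected profile whose convex
hull is a tree (Class~A) or has maximum degree at most two (Class~B). The
argument goes through four lemmas and two corollaries, which follow the
outermost agents and the shrinking of the hull.

The theorem cannot be proved at its stated strength, because it is false. We
give a counterexample with three issues and five agents. What we prove instead
is the theorem for every shape of hull and every number of agents for which it
is true. The exceptions are the cycles in the Model graph of length at least~6,
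and those of length~5 when $n\notin\{5,9\}$. For each exception we give a
profile from which consensus is never reached.

The proof is elementary and uses no result of~\cite{SJ}. Its main step is to
write the vertices of the hull as bit strings. An agent gains from changing a
bit exactly when she is in the minority on that bit. Hence the majority string
stays fixed, and every move is a step towards it. This settles Class~A, the
4-cycle, and both classes on the Hamming graph, however ties are broken.
Probability enters only for triangles and pentagons, where we assume that the
agents choose independently, with probabilities bounded away from zero.

Sections~\ref{sec:pre}, \ref{sec:graphs} and~\ref{sec:alg} recall the
framework, the graphs and the algorithm. Section~\ref{sec:cons} contains the
counterexamples and the proof of the corrected theorem. Section~\ref{sec:prop}
records what else the majority argument yields. We discuss earlier work in
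Section~\ref{sec:rel} and conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

We use the framework of~\cite{SJ}.

\para{Judgments.}
An \emph{agenda} $\A$ is a finite set of propositional variables, called
\emph{issues}. A \emph{judgment} is an element of $\{0,1\}^{\A}$. It is
\emph{rational} if it satisfies a given satisfiable formula $\Gamma$, the
\emph{constraint}. Any nonempty set of judgments is the set of rational
judgments for some $\Gamma$. The \emph{Hamming distance} $d_h$ counts the
issues on which two judgments disagree. A judgment $J^c\notin\{J^a,J^b\}$ is
\emph{between} $J^a$ and $J^b$ if it agrees with them wherever they agree with
each other. Equivalently, $d_h(J^a,J^c)+d_h(J^c,J^b)=d_h(J^a,J^b)$.

\para{Agents and profiles.}
A \emph{profile} $P$ assigns a rational judgment $P[i]$ to each agent
$i\in\{1,\dots,n\}$. It is \emph{unanimous} if all the $P[i]$ are equal.

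\begin{example}\label{ex:condorcet}
Take three issues, and let every judgment except $000$ and $111$ be rational.
If the issues are read as $a\succ b$, $b\succ c$ and $c\succ a$, the rational
judgments are the six rankings of $a,b,c$. The profile
$(110,\,110,\,011,\,011,\,101)$ is an instance of the Condorcet paradox: each
issue is accepted by a majority, but $111$ is not rational.
\end{example}

\section{Agenda Graphs}\label{sec:graphs}

We consider two graphs.
\begin{itemize}
\item The \textbf{Hamming graph} $G^h$ has all judgments as vertices, rational
or not. Two are adjacent if their Hamming distance is~1.
\item The \textbf{Model graph} $G^m$ has the rational judgments as vertices.
Two are adjacent if no rational judgment is between them~\cite{DP}.
\end{itemize}
Both graphs are connected, and $d$ denotes the path distance in the one under
discussion. The \emph{convex hull} $\CH(P)$ is the smallest vertex set that
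contains every $P[i]$ and every shortest path between two of its own members.

Throughout, $P^0$ is the initial profile and $H$ is the subgraph induced by
$\CH(P^0)$. By convexity, $H$ is connected and its own path distance is $d$.
The profile $P^0$ is in \textbf{Class A} if $H$ is a tree. It is in
\textbf{Class B} if $H$ has maximum degree at most two, that is, if $H$ is a
path or a cycle.

Slavkovik and Jamroga also require $P^0$ to be \emph{1-connected}
\cite[Definition~2]{SJ}: among the vertices on shortest paths between two
judgments of the profile, successive rational judgments must be at distance~1.
On $G^m$ this always holds. On $G^h$ we need only the following special case.
\begin{itemize}
\item[(C)] If two judgments of $P^0$ differ on exactly two issues, then at
least one of the two judgments between them is rational.
\end{itemize}

For $\ell\ge3$, let $C_\ell$ be the cycle on $\mathbb{Z}_\ell$, and put
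$k=\lfloor\ell/2\rfloor$. Its \emph{half-cycles} are the $\ell$ sets
$A_c=\{c,c+1,\dots,c+k-1\}$, $c\in\mathbb{Z}_\ell$. A set \emph{separates} two
vertices if it contains exactly one of them.

\begin{lemma}\label{lem:arcs}
Vertices $u,v$ of $C_\ell$ are separated by exactly $2d(u,v)$ half-cycles.
Moreover, $C_\ell$ is the Model graph of some agenda and constraint.
\end{lemma}

\begin{proof}
The sets $\{c: u\in A_c\}$ and $\{c: v\in A_c\}$ each consist of $k$
consecutive residues, and they are offset by $d(u,v)\le k$. As $2k\le\ell$,
they share $k-d(u,v)$ elements. This proves the first claim.

Now take one issue per half-cycle. Let $J^v$ accept the half-cycles containing
$v$, and let the $J^v$ be the only rational judgments. Then
$d_h(J^u,J^v)=2d(u,v)$. So $J^w$ is between $J^u$ and $J^v$ exactly when $w$ is
an inner vertex of a shortest path from $u$ to $v$, and the Model graph is
$C_\ell$.
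\end{proof}

In particular, the judgments $100,010,001$ give a triangle. Observation~2
of~\cite{SJ} says that triangles do not occur, but we must therefore treat them
too.

\section{Iteration Algorithm}\label{sec:alg}

Let $D(i,u,P)=\sum_{j\ne i}d(u,P[j])$. A neighbour $u$ of $P[i]$ is
\emph{improving} for agent $i$ if $D(i,u,P)<D(i,P[i],P)$. Among her rational
improving neighbours in $\CH(P)$, those with the least $D(i,u,P)$ are her
\emph{moves}. In each round, all agents who have a move make one
simultaneously, and the others stay. The algorithm halts when nobody has a
move, and it \emph{reaches consensus} if it arrives at a unanimous profile. No
agent ever leaves $H$.

This is the rule described in the text of~\cite[Section~4]{SJ} and used in the
proofs there.\footnote{One inequality in that text is printed in reverse. Also,
the pseudocode minimises $D$ over the whole hull before restricting to
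neighbours. Read literally, it makes the theorem fail even in Class~A. On the
path $0,1,2,3,4$, which is the Model graph of $0000,1000,1100,1110,1111$, agents
at $0,0,2,4,4$ would have no move: the middle agent cannot improve, and the
others are not adjacent to any of their minimisers.
Example~\ref{ex:stuck} and Proposition~\ref{prop:neg}(a) hold under both
readings.}

When an agent has several moves, each is to have non-null probability. We make
this precise as in the proof of Theorem~5 of~\cite{SJ}.
\begin{itemize}
\item[(R)] There is $\delta>0$ such that, given any history, the agents choose
independently and each available move has probability at least $\delta$.
\end{itemize}
Such a $\delta$ exists automatically if the probabilities are positive and
depend only on the agent and the current profile.

It helps to describe all the agents' moves by one function,
$F_P(u)=\sum_{j=1}^n d(u,P[j])$. We write $F$ when $P$ is clear.

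\begin{lemma}\label{lem:rule}
Every improving neighbour lies in $\CH(P)$. The moves of an agent at $v$ are
the rational neighbours $u$ of $v$ with the least $F(u)$, provided that this
value is at most $F(v)$. Otherwise she has no move.
\end{lemma}

\begin{proof}
An improving neighbour is closer than $v$ to some $P[j]$, so it lies on a
shortest path from $v$ to $P[j]$. For the rest, $D(i,v,P)=F(v)$ and
$D(i,u,P)=F(u)-1$, and these numbers are integers.
\end{proof}

\section{Reaching Consensus}\label{sec:cons}

We first show where consensus can fail. We then prove convergence in the other
cases, and collect the results in Theorem~\ref{thm:main}.

\subsection{Iteration without consensus}

\begin{example}\label{ex:stuck}
The Model graph of Example~\ref{ex:condorcet} is the hexagon
\[110,\ 100,\ 101,\ 001,\ 011,\ 010.\]
The five agents occupy alternate vertices, so their hull is the whole hexagon.
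The profile is thus 1-connected and in Class~B, and it meets every hypothesis
of \cite[Theorem~13]{SJ}. The values of $D$ are as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|}\hline
agent at & staying & one neighbour & other neighbour\\ \hline
$110$ & 6 & 6 at $010$ & 8 at $100$\\
$011$ & 6 & 6 at $010$ & 8 at $001$\\
$101$ & 8 & 8 at $100$ & 8 at $001$\\ \hline
\end{tabular}
\end{center}
Nobody has an improving neighbour, and the algorithm halts without consensus.
\end{example}

The example also refutes Lemmas~7 and~8 of~\cite{SJ}, by which some agent can
move. Their proofs assume that an agent sits opposite the prospective mover,
whereas here the opposite vertices are empty.

Call a pair $(\ell,n)$, with $n>3$ odd, \emph{exceptional} if $\ell\ge6$, or if
$\ell=5$ and $n\notin\{5,9\}$.

\begin{proposition}\label{prop:neg}
Let $(\ell,n)$ be exceptional and $G^m=C_\ell$. There is a profile of $n$
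agents, with hull $C_\ell$, from which no run reaches consensus.
\textup{(a)} For $\ell\ge6$, nobody has an improving neighbour.
\textup{(b)} For $\ell=5$, two groups exchange places forever.
\end{proposition}

\begin{proof}
(a) Write $n=2r+1$ and $p=\lfloor\ell/2\rfloor-1$, so that $r,p\ge2$. Put one
agent at $0$, and $r$ agents at each of $p$ and $-p$. The three arcs between
these vertices have lengths $p$, $p$ and $\ell-2p\in\{2,3\}$. All three are
shortest paths, so the hull is $C_\ell$. By symmetry there are three steps to
check.
\begin{itemize}
\item A step from $0$ to $1$ changes $D$ by $-r+r=0$.
\item A step from $p$ to $p+1$ changes $D$ by $(r-1)+1-r=0$.
\item A step from $p$ to $p-1$ does not bring the agent closer to $-p$, since
$\min(2p-1,\ell-2p+1)\ge3$. It changes $D$ by at least $(r-1)-1\ge0$.
\end{itemize}

(b) Choose an integer $a$ with $3a<n<4a$. For $n=7$ take $a=2$, and for $n=11$
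take $a=3$. For $n\ge13$ the interval $(n/4,n/3)$ is longer than~1. Put $a$
agents at each of $2$ and $3$, and the other $n-2a$ at $0$. The hull is $C_5$,
and
\begin{equation}\label{eq:pent}
F(0)=4a,\qquad F(1)=F(4)=n+a,\qquad F(2)=F(3)=2n-3a.
\end{equation}
The value $n+a$ exceeds the other two. By Lemma~\ref{lem:rule}, the agents at
$0$ stay and the groups at $2$ and $3$ exchange places. The same happens in
every later round.
\end{proof}

\subsection{Iteration on trees, 4-cycles and the Hamming graph}

A \emph{labelling} of $H$ assigns bit strings of a common length to its
vertices so that $d$ equals the Hamming distance between labels. We identify
vertices with their labels. For odd $n$, let $M$ be the bitwise majority of
$P^0[1],\dots,P^0[n]$. This string need not be a vertex.

\begin{lemma}\label{lem:maj}
Let $n$ be odd and let $H$ be labelled. At every profile $P$ of a run, the
bitwise majority is $M$, and a neighbour of $P[i]$ in $H$ is improving for $i$
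if and only if it is closer to $M$ in Hamming distance than $P[i]$ is.
\end{lemma}

\begin{proof}
A step in $H$ changes one bit. Suppose that $s$ agents, including $i$, have
$i$'s value of this bit. The step changes $D$ by $(s-1)-(n-s)$. As $n$ is odd,
this is negative exactly when $s<n/2$. So the improving steps are those from a
minority value to the majority value. Any number of such steps, made
simultaneously, leave the majority unchanged.
\end{proof}

\begin{proposition}\label{prop:det}
Let $n$ be odd. In each of the following cases $H$ has a labelling for which
$M$ is a vertex, and every run reaches consensus on $M$ after exactly
$\max_i d(P^0[i],M)$ rounds:
\begin{itemize}
\item[\textup{(a)}] the graph is $G^m$, and $H$ is a tree or a 4-cycle;
\item[\textup{(b)}] the graph is $G^h$, and $P^0$ is 1-connected and in Class~A
or~B.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:rule} and~\ref{lem:maj}, it suffices to show that $M$ is a
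vertex of $H$ and that an agent who is not at $M$ always has a rational
neighbour closer to $M$. Then each such agent gets one step closer in every
round, while the agents at $M$ stay.

(a) All vertices are rational, so we only need $M$ to be a vertex. Label a
4-cycle by $00,01,11,10$; then every two-bit string is a vertex. In a tree, fix
a root and label $v$ by the indicator vector of the edges on the path from the
root to $v$. Any two majorities share an agent, so any two edges of $M$ lie on
a common path from the root. Every edge between the root and an edge of $M$ is
also in $M$. Hence $M$ is a path from the root, possibly empty, and it labels
the end of that path.

(b) Label each judgment by itself. Call an issue \emph{disputed} if two agents
disagree on it in $P^0$. Reversing a disputed issue in $P^0[1]$ is a step along
a shortest path to another agent, so it gives a neighbour of $P^0[1]$ in $H$.
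With three disputed issues, $H$ would have a vertex of degree at least three.
It would also have a 4-cycle, formed by the shortest paths between two of these
neighbours. So in either class at most two issues are disputed.

Two majorities share an agent, so some agent holds $M$ in $P^0$. Thus $M$ is a
rational vertex of $H$, and every agent starts within distance~2 of it. An
agent who starts at distance~2 has a rational neighbour closer to $M$ by~(C).
An agent at distance~1 has the neighbour $M$.
\end{proof}

\subsection{Iteration on odd cycles}

Now let the graph be $G^m$ and let $H=C_{2k+1}$. Write $x_v$ for the number of
agents at $v$. A profile is \emph{steady} if every possible next round leaves
all the numbers $x_v$ unchanged. This includes the profiles at which the
algorithm halts.

\begin{lemma}\label{lem:pot}
Under \textup{(R)}, a steady profile is reached with probability~1.
\end{lemma}

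\begin{proof}
Put $S(P,Q)=\sum_{i,j}d(P[i],Q[j])=\sum_j F_P(Q[j])$. Let $a_c$ and $b_c$ count
the agents in the half-cycle $A_c$ under $P$ and $Q$ respectively. By
Lemma~\ref{lem:arcs},
\[2S(P,Q)=\sum_c\bigl(a_c(n-b_c)+b_c(n-a_c)\bigr).\]
Applying this also to $(P,P)$ and $(Q,Q)$ gives
\[2S(P,Q)-S(P,P)-S(Q,Q)=\sum_c(a_c-b_c)^2.\]
If $Q$ follows $P$ in a run, then $S(P,Q)\le S(P,P)$ by Lemma~\ref{lem:rule}.
Therefore
\[S(Q,Q)\le S(P,P)-\sum_c(a_c-b_c)^2.\]
The sets $\{v\}$, $A_{v+1}$ and $A_{v+k+1}$ partition the cycle, so a change in
some $x_v$ forces a change in some $a_c$. Thus the nonnegative integer $S(P,P)$
never increases, and at a profile that is not steady it decreases with
probability at least $\delta^n$. The expected number of rounds spent at such
profiles is at most $\delta^{-n}S(P^0,P^0)$, which is finite.
\end{proof}

\begin{lemma}\label{lem:steady}
If $H=C_3$ and $n$ is odd, or if $H=C_5$ and $n\in\{5,9\}$, then every steady
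profile is unanimous.
\end{lemma}

\begin{proof}
In a steady profile no agent has two moves, since changing her choice alone
would change the resulting numbers $x_v$. So all agents at an occupied vertex
$v$ go to the same vertex $\sigma(v)$, where $\sigma(v)=v$ if they have no
move. By steadiness, $\sigma$ maps the occupied vertices onto themselves. It is
therefore a permutation of them, with $x_{\sigma(v)}=x_v$.

We have $F(\sigma(v))\le F(v)$, and summing over the occupied $v$ shows that
equality always holds. By Lemma~\ref{lem:rule}, no occupied vertex then has a
neighbour with smaller $F$. This has two consequences.
\begin{itemize}
\item[(i)] If $\sigma(u)=v\ne u$, then $u$ is a move from $v$, so
$\sigma(v)=u$.
\item[(ii)] If $\sigma(v)=v$, then the neighbours of $v$ have larger $F$ than
$v$, so they are empty.
\end{itemize}
By (i), the number of agents who move is even. As $n$ is odd, $\sigma$ fixes
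some occupied vertex, say $0$. On $C_3$, (ii) finishes the proof.

On $C_5$, only $2$ and $3$ can be occupied besides $0$. Suppose that just one
is, say $2$. Then it is fixed too, so $F(1)$ exceeds both $F(0)=2x_2$ and
$F(2)=2x_0$. This is impossible, because $F(1)=x_0+x_2$.

Suppose that both are occupied. By (ii) neither is fixed, so they are
exchanged, and \eqref{eq:pent} holds with $a=x_2=x_3$. Since $0$ is fixed,
$F(0)<F(1)$. Since $3$ is the only move from $2$, $F(3)<F(1)$. These
inequalities say that $3a<n<4a$, which has no integer solution for $n=5$ or
$n=9$.
\end{proof}

We arrive at the corrected form of \cite[Theorem~13]{SJ}.

\begin{theorem}\label{thm:main}
Let $n>3$ be odd, let $P^0$ be a 1-connected profile in Class~A or Class~B for
$G^h$ or $G^m$, and assume \textup{(R)}. Then the algorithm reaches consensus
with probability~1, except possibly when the graph is $G^m$ and $H$ is a cycle
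of length $\ell$ with $(\ell,n)$ exceptional.

For every exceptional pair $(\ell,n)$ there are an agenda, a constraint and a
1-connected profile of $n$ agents on $G^m$, with $H=C_\ell$, from which no run
reaches consensus.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:det} covers $G^h$, and also trees and 4-cycles in $G^m$.
The other non-exceptional cases are $C_3$, and $C_5$ with $n\in\{5,9\}$. They
follow from Lemmas~\ref{lem:pot} and~\ref{lem:steady}. The second claim follows
from Lemma~\ref{lem:arcs} and Proposition~\ref{prop:neg}.
\end{proof}

\section{Properties of Consensus}\label{sec:prop}

In the cases of Proposition~\ref{prop:det}, neither the outcome nor the number
of rounds depends on how ties are broken. The outcome $M$ is the unique
minimiser of $F_{P^0}$ on $H$, since the majority value has the fewest
dissenters in each bit. In the Hamming case it is reached within two rounds.

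The majority argument also identifies the individual profiles on even cycles
for which the original conclusion holds.

\begin{corollary}\label{cor:even}
Let $n$ be odd and let $H$ be an even cycle in $G^m$. If the half-cycles that
contain a majority of the agents in $P^0$ have a common vertex, then every run
reaches consensus on that vertex. Otherwise no run reaches consensus.
\end{corollary}

\begin{proof}
In $C_{2k}$, the half-cycle $A_{c+k}$ is the complement of $A_c$. So by
Lemma~\ref{lem:arcs}, membership in $A_0,\dots,A_{k-1}$ is a labelling. A
vertex has label $M$ exactly when it lies in every half-cycle that contains a
majority. If there is such a vertex, the agents walk to it as in
Proposition~\ref{prop:det}(a). Conversely, a consensus equals its own bitwise
majority, which is $M$ by Lemma~\ref{lem:maj}.
\end{proof}

\section{Related Work}\label{sec:rel}

The algorithm and the two classes are due to Slavkovik and Jamroga~\cite{SJ}.
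We know of no earlier correction or alternative proof of their theorem.
Terzopoulou and Endriss~\cite{TE} study a different iterative model, in which
agents update their positions before an aggregation rule makes the decision.

The idea of a fixed majority is not new. Ben Zvi, Leizerovich and
Talmon~\cite{BLT} study agents who are required to move towards the current
winner of a voting rule. For monotonic rules on the hypercube they observe that
the winner never changes, and they obtain the same count of rounds as in
Proposition~\ref{prop:det} (see their Theorems~3 and~18 and Corollary~19).
Lemma~\ref{lem:maj} shows that, on a labelled hull, the moves of~\cite{SJ} are
steps of this kind. Hassanzadeh et al.~\cite{HYTMB} give convergence conditions
for a closely related process on rankings, in which voters swap adjacent
candidates.

Finding a median of a tree by following majorities goes back to
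Goldman~\cite{Gol}, and Mulder~\cite{Mul} extended the method to median graphs.
The condition $F(u)\le F(v)$ in Lemma~\ref{lem:rule} is that of the plurality
strategy of Balakrishnan, Changat and Mulder~\cite{BCM}. In those works a
single searcher moves and the profile stays fixed.

The embeddings of trees and cycles into hypercubes are standard. The
sum-of-squares identity in Lemma~\ref{lem:pot} is the usual proof that sums of
cut metrics have negative type; see Deza and Laurent~\cite{DL} for both.
Decreasing energies and oscillations of period two are familiar from
synchronous opinion dynamics~\cite{PS,GFP}, and our treatment of odd cycles
follows that pattern.

\section{Conclusions}\label{sec:concl}

The consensus theorem of~\cite{SJ} is false as stated. It holds for both
classes on the Hamming graph. On the Model graph it holds for trees and
4-cycles and, under (R), for triangles and for pentagons with five or nine
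agents. For every other cycle length and odd $n>3$, some profile never reaches
consensus. The positive cases need only a fixed majority or a decreasing sum of
pairwise distances.

Our classification is by the shape of the hull and the number of agents. For
even cycles, Corollary~\ref{cor:even} refines it to individual profiles. We
have not obtained such a refinement for the exceptional odd cycles.

\begin{thebibliography}{99}

\bibitem{BCM} K.~Balakrishnan, M.~Changat and H.~M. Mulder. The plurality
strategy on graphs. \emph{Australasian Journal of Combinatorics} 46:191--202,
2010.

\bibitem{BLT} G.~Ben Zvi, E.~Leizerovich and N.~Talmon. Iterative deliberation
via metric aggregation. arXiv:2108.00314, 2021.

\bibitem{DL} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}.
Springer, 1997.

\bibitem{DP} C.~Duddy and A.~Piggins. A measure of distance between judgment
sets. \emph{Social Choice and Welfare} 39:855--867, 2012.

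\bibitem{Gol} A.~J. Goldman. Optimal center location in simple networks.
\emph{Transportation Science} 5:212--221, 1971.

\bibitem{GFP} E.~Goles Chacc, F.~Fogelman-Souli\'e and D.~Pellegrin. Decreasing
energy functions as a tool for studying threshold networks. \emph{Discrete
Applied Mathematics} 12:261--277, 1985.

\bibitem{HYTMB} F.~Farnoud Hassanzadeh, E.~Yaakobi, B.~Touri, O.~Milenkovic and
J.~Bruck. Building consensus via iterative voting. In \emph{Proc.\ IEEE
International Symposium on Information Theory}, 2013.

\bibitem{Mul} H.~M. Mulder. The majority strategy on graphs. \emph{Discrete
Applied Mathematics} 80:97--105, 1997.

\bibitem{PS} S.~Poljak and M.~S\r{u}ra. On periodical behaviour in societies
with symmetric influences. \emph{Combinatorica} 3:119--121, 1983.

\bibitem{SJ} M.~Slavkovik and W.~Jamroga. Iterative judgment aggregation.
arXiv:1604.06356, 2016.

\bibitem{TE} Z.~Terzopoulou and U.~Endriss. Modelling iterative judgment
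aggregation. In \emph{Proc.\ AAAI Conference on Artificial Intelligence}, 2018.

\end{thebibliography}

\end{document}
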